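\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Convergence Conditions and Rates for Distributed\\ Multi-Proximal Resource Allocation over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the two continuous-time multi-proximal algorithms of Wei et al.\ for nonsmooth resource allocation over weight-unbalanced digraphs. For costs with $m$ nonsmooth terms, the known theorem requires a strong convexity modulus $c>m-1$, a splitting parameter $\gamma<1/(m-1)$ and a large coupling gain. Its proof needs a Lagrange multiplier and gives no rate. We prove that the unmodified algorithms converge for all $m$ and $\gamma$ under a frequency-domain condition linking $c$ to the gain. No constraint qualification is needed. On an infeasible problem whose least violation is attained, the limit is the cheapest allocation with that violation. If a multiplier exists, the allocation error is $o(t^{-1/2})$ and the resource mismatch is $o(t^{-1})$ without averaging, and both exponents are sharp on every graph. Feasible problems with piecewise linear-quadratic nonsmooth terms are solved at an exponential rate. For the algorithm with known left eigenvector, the condition is also necessary when the Laplacian is normal, and convergence holds for all positive parameters if and only if the graph is detail-balanced.
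\end{abstract}

\section{Introduction}

This paper concerns networks of agents that share a fixed amount of resource and communicate over a directed graph, as in economic dispatch or constrained fused LASSO problems. Each local cost has a smooth strongly convex part and several nonsmooth parts, and only the separate proximal operators of the nonsmooth parts are available. Wei, Shang, Fang, Zeng, Dou and Pardalos \cite{Wei} designed two locally Lipschitz primal-dual algorithms for this setting. We ask for which parameters these algorithms converge, how fast they converge, and what they do when the constraints are degenerate or inconsistent.

\subsection*{Literature review}

Continuous-time resource allocation with local constraints over undirected graphs was treated in \cite{Yi}. The closest work to ours is \cite{Wei}, which allows weight-unbalanced graphs and $m$ nonsmooth terms per agent. (All comparisons refer to its arXiv version.) Its two theorems assert asymptotic convergence when $c>m-1$, $\gamma<1/(m-1)$ and the gain is large. They are stated for feasible problems, but the proofs start from an equilibrium, which exists only if there is a multiplier. Huang et al.\ \cite{Huang} later combined multi-proximal splitting with derivative feedback to handle merely convex costs. That is a different algorithm, and merely convex costs are not covered here.

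Rates over digraphs are known for discrete-time methods that minimize an entire local cost at each step. Under strong convexity and Slater's condition, \cite{DDGT} proves convergence on unbalanced graphs. For differentiable costs without local constraints, it bounds the time average of the squared optimality residual by $O(1/k)$, and it obtains a linear rate if the gradients are Lipschitz. Under the same two hypotheses, \cite{Kim} obtains an ergodic $O(1/k)$ dual rate for nonsmooth costs with time-varying doubly stochastic weights.

A spectral obstruction to the convergence of saddle-point dynamics on digraphs was found in \cite{GC}. Passivity has been used to derive sufficient gain conditions for smooth consensus optimization \cite{LCH,LAL}. Dykstra-type dual ascent can dispense with constraint qualifications in strongly convex consensus problems \cite{Pang}. For infeasible problems, \cite{Lee} describes the drift of the prices in scalar economic dispatch, and \cite{BM,Dai} show that certain centralized methods solve a minimally shifted problem. We use the same kind of shift.

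Our Lyapunov function draws on three classical ideas. These are the regularized gap function \cite{Fuk}, which is a standard tool for projection dynamics \cite{Xia}; the squared velocity of primal-dual dynamics \cite{FP}; and the addition of a squared velocity to a saddle function \cite{BrM}.

\subsection*{Contribution}

\textbf{(i)} Both algorithms of \cite{Wei} converge for every $m$ and $\gamma$ under a network condition \eqref{C}, which is weaker than the conditions in \cite{Wei}. Neither a multiplier nor feasibility is required (Theorem \ref{T1}).

\textbf{(ii)} We obtain rates at the current time instant, which are exponential for piecewise linear-quadratic nonsmooth terms (Theorem \ref{T1}). The exponents obtained when a multiplier exists cannot be improved on any graph (Theorem \ref{T3}).

\textbf{(iii)} For the algorithm with known left eigenvector, the gain threshold in \eqref{C} is exact on every digraph, and the whole condition is exact for normal Laplacians. Detail-balanced graphs are the only ones on which no tuning is needed (Theorem \ref{T2}).

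To our knowledge, none of these results was previously available for a multi-proximal method on unbalanced digraphs.

\subsection*{Organization}

Section 2 collects the tools, and Section 3 states the problem. Section 4 contains the theorems and their proofs. Section 5 gives examples, and Section 6 concludes.

\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\dagger$ for the conjugate transpose and $\iota_\Omega$ for the indicator function of a set $\Omega$. Matrices indexed by agents act on $\R^{nq}$ through their Kronecker product with $I_q$.

\subsection{Graph Theory}

Let $L$ be the in-degree Laplacian of a strongly connected weighted digraph on $n\ge2$ nodes, so that $L\one=0$. The following facts are standard. Zero is a simple eigenvalue, and the other eigenvalues $\nu_2,\dots,\nu_n$ have positive real parts. There is a positive vector $h$ with $h^TL=0$ and $h^T\one=1$. The matrix $e^{-Lt}$ has a positive diagonal and converges exponentially to $\one h^T$.

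Put $H=\diag(h)$, $M=HL$ and $\Pi=I-\one h^T$. The rows and columns of $M$ sum to zero, and $\mathbf L=(M+M^T)/2$ is the Laplacian of a connected undirected graph. Let $\lambda_2(\mathbf L)$ be its smallest positive eigenvalue. Then
\begin{equation}\label{rho}
\rho:=\min_{h^T\xi=0,\ \xi\ne0}\frac{\xi^T\mathbf L\xi}{\xi^TH\xi}\ \ge\ \frac{\lambda_2(\mathbf L)}{h_{\max}},
\end{equation}
because $h^T\xi=0$ gives $\xi^TH\xi=\min_\tau(\xi-\tau\one)^TH(\xi-\tau\one)\le h_{\max}\min_\tau\|\xi-\tau\one\|^2$. The graph is \emph{detail-balanced} if $M=M^T$. Such a graph need not be weight-balanced.

\subsection{Proximal Operator}

Let $f$ be closed, proper and convex, with conjugate $f^*$. The map $\prox_f$ is nonexpansive, and $p=\prox_f[\theta]$ if and only if $\theta-p\in\partial f(p)$. The states of the algorithms will turn out to be running averages of proximal outputs. The next lemma provides a storage function for such an average.

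\begin{lem}\label{Lfilter}
Let $\gamma>0$. Let $a(t),b(t)$ be locally Lipschitz with $b\in\partial f(a)$, and let $\dot\xi=\gamma(a-\xi)$. Define $\phi$ by $\dot\phi=\gamma(f(a)-\phi)$ and $\phi(0)=f(a(0))$, and put
\[
\tilde\xi=\xi-e^{-\gamma t}(\xi(0)-a(0)),\qquad D=\phi+f^*(b)-\ip b\xi .
\]
Then $f(\tilde\xi)\le\phi$ and $D\ge\ip b{\tilde\xi-\xi}$. Moreover, $D$ is locally Lipschitz and, almost everywhere,
\[
\dot\phi=\ip b{\dot\xi}-\gamma D,\qquad \gamma\dot D=\ip{\dot b}{\dot\xi}-\gamma^2D .
\]
\end{lem}

\begin{proof}
Since $a\in\partial f^*(b)$, the difference $f^*(b(t))-f^*(b(s))$ lies between $\ip{a(s)}{b(t)-b(s)}$ and $\ip{a(t)}{b(t)-b(s)}$. Hence $f^*(b)$ is locally Lipschitz with derivative $\ip a{\dot b}$, and $f(a)=\ip ab-f^*(b)$ is continuous. The last identity gives the formula for $\dot\phi$, and then $\dot D=-\gamma D+\ip{\dot b}{a-\xi}$.

Next, $\tilde\xi(t)=e^{-\gamma t}a(0)+\int_0^t\gamma e^{-\gamma(t-s)}a(s)\,ds$, and $\phi$ is the same average of $f(a)$. Jensen's inequality gives $f(\tilde\xi)\le\phi$. The Fenchel--Young inequality then gives the bound on $D$.
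\end{proof}

\subsection{Dissipativity, Error Bounds and Centre Manifolds}

We use three published results.

\textbf{(P1)} \emph{Strict Kalman--Yakubovich--Popov lemma} \cite{Ran}. Consider a real linear system with state $\chi$, input $\xi$, output $o$, a Hurwitz state matrix and a strictly proper square transfer matrix $T$. Suppose that $c'>0$ and $c'I+(T+T^\dagger)/2\succ0$ on the imaginary axis. Then there are a positive definite quadratic form $S(\chi)$ and $\kappa>0$ with $\dot S\le\ip\xi o+c'\|\xi\|^2-\kappa\|\chi\|^2$.

\textbf{(P2)} \emph{Polyhedral error bound} \cite{Rob}. If the graph of a set-valued map $\mathcal S$ is a finite union of polyhedra, then $\mathcal S(y)\subset\mathcal S(0)+C\|y\|\mathbb B$ for some $C$ and all small $y$, where $\mathbb B$ is the unit ball. The subdifferential of a convex piecewise linear-quadratic function has such a graph \cite[Prop.~12.30]{RW}.

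\textbf{(P3)} \emph{Centre manifold approximation} \cite[Ch.~1]{Carr}. Let a smooth vector field vanish at $0$, with a simple zero eigenvalue and all other eigenvalues in the open left half-plane. Then it has a locally invariant curve tangent to the kernel, parametrized by the centre coordinate $\theta$. Let $\Xi(\theta)$ be another smooth curve with this tangency and parametrization. If the field is $O(|\theta|^N)$ on $\Xi$, with $N>1$, then the invariant curve is $\Xi(\theta)+O(|\theta|^N)$.

\section{Problem Description}

Agent $i$ holds a decision $x_i\in\R^q$, a demand $d_i\in\R^q$ and functions $f_i^0,\dots,f_i^m$, where $m\ge2$. With $F^j(x)=\sum_if_i^j(x_i)$, the problem is
\begin{equation}\label{P}
\min_{x\in\R^{nq}}\ \sum_{j=0}^mF^j(x)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i .
\end{equation}

\begin{assum}\label{A1}
Each $f_i^0:\R^q\to\R$ is $c$-strongly convex, $c>0$, and has a locally Lipschitz gradient.
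\end{assum}

\begin{assum}\label{A2}
Each $f_i^j:\R^q\to\R\cup\{+\infty\}$, $j\ge1$, is closed, proper and convex.
\end{assum}

\begin{assum}\label{A3}
The communication digraph is strongly connected.
\end{assum}

Fix the splitting parameter $\gamma>0$ of the algorithms. Define
\[
Ax=\Big(\underbrace{\sqrt\gamma\,x,\dots,\sqrt\gamma\,x}_{m-1},\,-\sum_ix_i\Big),\qquad
G(b^1,\dots,b^m)=\sum_{j=1}^{m-1}F^j(b^j/\sqrt\gamma)+\iota_{\{-\sum_id_i\}}(b^m).
\]
Problem \eqref{P} is the minimization of $F^0(x)+F^m(x)+G(Ax)$. The convex set $\mathcal R=A\dom F^m-\dom G$ consists of the possible constraint violations, and \eqref{P} is feasible exactly when $0\in\mathcal R$.

\begin{assum}\label{A4}
The set $\mathcal R$ has an element $r=(r^1,\dots,r^m)$ of least norm.
\end{assum}

This holds with $r=0$ for every feasible problem. It also holds if all domains are polyhedral, or if they are closed and $\dom F^m$ is bounded.

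Let $x^\star$ be the unique minimizer, and $J^\star$ the minimum, of the closed proper strongly convex function
\[
F^0(x)+F^m(x)+G(Ax-r).
\]
For a feasible problem, $x^\star$ is the solution of \eqref{P}. A \emph{multiplier} is a vector $u^\star$ with
\begin{equation}\label{KKT}
-\nabla F^0(x^\star)-A^Tu^\star\in\partial F^m(x^\star),\qquad u^\star\in\partial G(Ax^\star-r).
\end{equation}
For $r=0$ this is the KKT system used in \cite{Wei}. It may have no solution. The dual function is
\[
\Phi(u)=\inf_{x,b}\big\{F^0(x)+F^m(x)+G(b)+\ip u{Ax-r-b}\big\}.
\]

\begin{lem}\label{Ldual}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, $\sup\Phi=J^\star$. Every multiplier attains the supremum.
\end{lem}

\begin{proof}
Let $\pi(y)=\inf_x\{F^0(x)+F^m(x)+G(Ax-r+y)\}$. Since $F^m$ and $G$ have affine minorants, the objective is coercive in $x$, locally uniformly in $y$. Thus $\pi$ is closed, proper and convex. As $\pi^*=-\Phi$, we get $\sup\Phi=\pi^{**}(0)=J^\star$. Under \eqref{KKT}, the pair $(x^\star,Ax^\star-r)$ attains the infimum defining $\Phi(u^\star)$.
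\end{proof}

\section{Distributed Algorithms with Multi-Proximal Operator}

The algorithms of \cite{Wei}, with gain $\alpha>0$, are
\begin{equation}\label{Alg}
\begin{aligned}
\dot x&=\prox_{F^m}\Big[x-\nabla F^0(x)+v+\gamma\sum_{j=1}^{m-1}z^j\Big]-x,\\
\dot z^j&=\prox_{F^j}[x-\gamma z^j]-x,\qquad j=1,\dots,m-1,\\
\dot v&=-Y(t)^{-1}(x-d)-\alpha Lv-w,\\
\dot w&=\alpha Lv .
\end{aligned}
\end{equation}
In the first algorithm $h$ is known and $Y=H$. In the second, $Y(t)$ is the diagonal part of $e^{-Lt}$, which the agents compute by running consensus from the unit vectors.

We write $X=(x,z,v,w)$ and allow any initial state with $h^Tw(0)=0$. This includes the choice $w(0)=0$ of \cite{Wei}, and it implies $h^Tw\equiv0$. For $Y=H$ the two conventions are equivalent: replace $w$ by $w-w(0)$ and $d$ by $d-Hw(0)$, which leaves the total demand unchanged.

\subsection{The Network Condition}

Define
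\[
Z(s)=sH+\alpha\Big(1+\frac1s\Big)M,\qquad
\alpha_0=\max_{2\le k\le n}\frac{(\im\nu_k)^2}{|\nu_k|^2\re\nu_k},
\]
and, for $\alpha>\alpha_0$,
\[
\delta(\alpha)=\sup\big\{-\re\,\xi^\dagger Z(\ii\omega)^{-1}\xi:\ \omega>0,\ \xi\in\mathbb C^n,\ \|\xi\|=1\big\}.
\]
The number $\delta(\alpha)$ is the shortage of passivity of the $(v,w)$-subsystem. Our only condition on the parameters is
\begin{equation}\label{C}
\alpha>\alpha_0\quad\text{and}\quad c>\delta(\alpha).\tag{C}
\end{equation}
It involves neither $m$ nor $\gamma$.

The eigenvalues of $H^{-1}Z(s)$ are $s$ and $\zeta_k(s)=s+\alpha\nu_k(1+1/s)$. We will repeatedly use the identity
\begin{equation}\label{zeta}
\ii\omega+(P+\ii Q)\Big(1+\frac1{\ii\omega}\Big)=P+\frac Q\omega+\ii\Big(\omega+Q-\frac P\omega\Big).
\end{equation}

\begin{lem}\label{Lnet}
Let Assumption \ref{A3} hold.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_0$, all zeros of all $\zeta_k$ have negative real parts. If $\alpha<\alpha_0$, some $\zeta_k$ has a zero with positive real part.
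\item[(ii)] If $\alpha>\alpha_0$, then $0\le\delta(\alpha)<\infty$. For each $c'>\delta(\alpha)$, the system
\begin{equation}\label{perp}
\ddot v_\perp+\alpha L\dot v_\perp+\alpha Lv_\perp=-\Pi H^{-1}\xi,\qquad h^Tv_\perp\equiv0,
\end{equation}
with state $\chi=(v_\perp,\dot v_\perp)$, admits a positive definite quadratic form $S$ and $\kappa>0$ such that $\dot S\le-\ip\xi{\dot v_\perp}+c'\|\xi\|^2-\kappa\|\chi\|^2$.
\item[(iii)] On a detail-balanced graph, \eqref{C} holds for all $\alpha,c>0$.
\item[(iv)] On any graph, \eqref{C} holds if
\begin{equation}\label{explicit}
\alpha\ge\frac1\rho\Big(1+\frac1{4c\,h_{\min}}\Big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $\alpha\nu_k=P+\ii Q$. By \eqref{zeta}, the polynomial $s\zeta_k(s)$ has an imaginary root exactly when $P(P^2+Q^2)=Q^2$, that is, when $\alpha$ equals the $k$-th ratio in the definition of $\alpha_0$. As $\alpha\to\infty$, its roots are asymptotic to $-1$ and $-\alpha\nu_k$. As $\alpha\to0$, they are asymptotic to $\pm\sqrt{-\alpha\nu_k}$, one of which has positive real part if $\nu_k\notin\R$. The claim follows by continuity of the roots.

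(ii) By (i), system \eqref{perp} is Hurwitz. Its transfer matrix from $\xi$ to $-\dot v_\perp$ is
\[
T(s)=s\big(s^2I+\alpha(s+1)L\big)^{-1}\Pi H^{-1}=Z(s)^{-1}-\one\one^T/s .
\]
On the imaginary axis, $T$ is bounded and vanishes at infinity, while $\one\one^T/s$ is skew-Hermitian. Hence $0\le\delta(\alpha)<\infty$, and (P1) applies.

(iii) Here $H^{1/2}LH^{-1/2}$ is symmetric, so $\alpha_0=0$. For $\xi=Z(\ii\omega)v$ we have $\re\xi^\dagger Z^{-1}\xi=\re v^\dagger Zv=\alpha v^\dagger Mv\ge0$, so $\delta(\alpha)=0$.

(iv) An eigenvector of $\nu_k$ is annihilated by $h^T$, so $\re\nu_k\ge\rho$. Thus $\alpha_0\le1/\rho<\alpha$.

Let $\xi=Z(\ii\omega)v$, $v_\perp=\Pi v$ and $\zeta=v_\perp^\dagger Zv_\perp$. Since $Z\one=\ii\omega h$ and $\one^TZ=\ii\omega h^T$, we have $\re\xi^\dagger Z^{-1}\xi=\re\zeta$ and $\zeta=v_\perp^\dagger\xi$. Suppose $\re\zeta<0$, and scale $v$ so that $v_\perp^\dagger Hv_\perp=1$. Then $|\zeta|^2\le\|\xi\|^2/h_{\min}$, and $\zeta$ is given by \eqref{zeta} with $P+\ii Q=\alpha v_\perp^\dagger Mv_\perp$ and $P\ge\alpha\rho>1$. From $Q<-P\omega$ we get
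\[
-\im\zeta>(P-1)\omega+P/\omega\ge2\sqrt{\alpha\rho(\alpha\rho-1)} .
\]
Using $|\zeta|^2\ge2|\re\zeta||\im\zeta|$, we conclude that
\[
\delta(\alpha)\le\frac1{4h_{\min}\sqrt{\alpha\rho(\alpha\rho-1)}}<\frac1{4h_{\min}(\alpha\rho-1)}\le c.\qedhere
\]
\end{proof}

\subsection{Convergence with Known or Estimated Left Eigenvector $h$}

We treat both algorithms at once and suppose that Assumptions \ref{A1}--\ref{A4} and \eqref{C} hold. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the data and the initial state. The vector field of \eqref{Alg} is locally Lipschitz, so $\dot X$ is locally Lipschitz in time. Differential relations are understood almost everywhere.

Put $\Delta=(H^{-1}-Y^{-1})(x-d)$. By Section 2.1, there is $\mu\in(0,\min\{1,\gamma\}]$ with
\[
\|\Delta\|\le Ce^{-\mu t}(1+\|x\|),\qquad\|\dot\Delta\|\le Ce^{-\mu t}(1+\|x\|+\|\dot x\|).
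\]
All errors caused by the estimator or by the initial state will be bounded by multiples of
\[
\varepsilon(t)=e^{-\mu t}\big(1+\|X\|^2+\|\dot X\|^2+\|\nabla F^0(x)\|\big).
\]
Let $\bar v=h^Tv$, $v_\perp=\Pi v$, $\bar\Delta=(0,\dots,0,h^T\Delta)$, and
\[
u=(-\sqrt\gamma z^1,\dots,-\sqrt\gamma z^{m-1},\bar v),\qquad
b=\Big(\sqrt\gamma(x+\dot z^1),\dots,\sqrt\gamma(x+\dot z^{m-1}),-\sum_id_i\Big).
\]
The characterization of proximal operators turns \eqref{Alg} into
\begin{equation}\label{PD}
\begin{aligned}
\dot x&=-\nabla F^0(x)-g-A^Tu+v_\perp, & g&\in\partial F^m(x+\dot x),\\
\dot u&=Ax-b+\bar\Delta, & b&\in\partial G^*(u+\dot u/\gamma),
\end{aligned}
\end{equation}
where the first equation defines $g$. Differentiating the equation for $v$ shows that $v_\perp$ solves \eqref{perp} with $\xi=\dot x$ and the additional forcing $\Pi\dot\Delta$.

Apply Lemma \ref{Lfilter} to $F^m$ and the pair $(x+\dot x,g)$ with rate $1$, and call the resulting quantities $\phi_1,\tilde x,D_1$. Apply it to $G^*$ and the pair $(u+\dot u/\gamma,b)$ with rate $\gamma$ to obtain $\phi_2,\tilde u,D_2$. Fix $c'\in(\delta(\alpha),c)$ and take $S$ from Lemma \ref{Lnet}(ii). Define
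\begin{align*}
E&=\tfrac12\|\dot x\|^2+\tfrac12\big(\|\dot u\|^2-\|r\|^2\big)+D_1+\gamma D_2+S(\chi), &\sigma&=\ip{\dot u-r}r,\\
K_0&=\|\dot x\|^2+\|\chi\|^2+|D_1|+|D_2|, & K&=K_0+\|\dot u-r\|^2+|\sigma| .
\end{align*}
The energy $E$ makes no reference to an equilibrium.

\begin{lem}\label{Lenergy}
Every solution of \eqref{Alg} exists on $[0,\infty)$ and satisfies
\begin{gather}
\min\{D_1,D_2,\sigma\}\ge-C\varepsilon,\qquad\kappa K-C\varepsilon\le E\le CK,\label{E1}\\
\dot E\le-\kappa K_0+C\varepsilon,\label{E2}\\
\int_0^\infty\varepsilon\,dt<\infty,\qquad\|X(t)\|\le C(1+t).\label{E3}
\end{gather}
\end{lem}

\begin{proof}
\textbf{i)} \emph{Existence.} Let $p_0=x(0)+\dot x(0)$, and put
\[
B(x)=F^0(x)-F^0(p_0)-\ip{\nabla F^0(p_0)}{x-p_0}\ge0,\qquad\beta=\ip{\nabla B(x)}{x-p_0}\ge0 .
\]
By \eqref{PD}, $g-g(0)=-\dot x-\nabla B(x)+\varrho$ with $\|\varrho\|\le C(1+\|X\|)$. Monotonicity of $\partial F^m$ gives $\ip{g-g(0)}{x+\dot x-p_0}\ge0$. By Young's inequality,
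\begin{equation}\label{B}
\tfrac d{dt}B(x)+\beta+\tfrac12\|\dot x\|^2\le C(1+\|X\|^2).
\end{equation}
Also $\|(\dot z,\dot v,\dot w)\|\le C(1+\|X\|)$. Hence $\frac d{dt}(B+\|X\|^2)\le C(1+\|X\|^2)$, which excludes blow-up in finite time.

\textbf{ii)} \emph{Proof of \eqref{E1}.} Lemma \ref{Lfilter} gives $D_1\ge-Ce^{-t}\|g\|\ge-C\varepsilon$ and $D_2\ge-Ce^{-\gamma t}\|b\|\ge-C\varepsilon$. It also gives $\tilde x\in\dom F^m$, so $A\tilde x-b\in\mathcal R$. Since $r$ has least norm in this convex set, $\ip{A\tilde x-b-r}r\ge0$, and therefore $\sigma\ge-C\varepsilon$. The bounds on $E$ follow from $\|\dot u\|^2-\|r\|^2=\|\dot u-r\|^2+2\sigma$.

\textbf{iii)} \emph{Proof of \eqref{E2}.} Differentiate \eqref{PD} and pair the two equations with $\dot x$ and $\dot u$. The terms containing $A$ cancel, and $\ip{\frac d{dt}\nabla F^0(x)}{\dot x}\ge c\|\dot x\|^2$. Together with Lemmas \ref{Lfilter} and \ref{Lnet}(ii), this yields
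\begin{align*}
\tfrac d{dt}\tfrac12\big(\|\dot x\|^2+\|\dot u\|^2\big)&\le-c\|\dot x\|^2-\ip{\dot g}{\dot x}-\ip{\dot b}{\dot u}+\ip{\dot x}{\dot v_\perp}+C\varepsilon,\\
\dot D_1+\gamma\dot D_2&=\ip{\dot g}{\dot x}+\ip{\dot b}{\dot u}-D_1-\gamma^2D_2,\\
\dot S&\le-\ip{\dot x}{\dot v_\perp}+c'\|\dot x\|^2-\kappa\|\chi\|^2+C\varepsilon .
\end{align*}
Add these relations, and use $c'<c$ and \eqref{E1}.

\textbf{iv)} \emph{Proof of \eqref{E3}.} For each unit vector $\xi$, convexity gives $\ip{\nabla B(x)}\xi\le\beta+B(p_0+\xi)$. Thus $\|\nabla F^0(x)\|\le\beta+C$. Let $\mathcal I(t)=1+\int_0^t\varepsilon$. Multiply \eqref{B} by $e^{-\mu t}$ and integrate by parts, using $B\ge0$. With the bound on $(\dot z,\dot v,\dot w)$, we get
\[
\mathcal I(t)\le C+C\int_0^te^{-\mu\tau}\|X(\tau)\|^2d\tau .
\]
On the other hand, \eqref{E1} and \eqref{E2} give $K\le C(\mathcal I+\varepsilon)$. Since $\dot w=\alpha Lv_\perp$, we have $\|\dot X\|^2\le C(\|r\|^2+K)$. Hence $\int_0^t\|\dot X\|^2\le C(1+t)\mathcal I(t)$, and the Cauchy--Schwarz inequality gives $\|X(t)\|^2\le C(1+t)^2\mathcal I(t)$. As $e^{-\mu\tau}(1+\tau)^2$ is integrable, Gronwall's inequality shows that $\mathcal I$ is bounded.
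\end{proof}

We can now state the main theorem. Resource mismatch and price disagreement are measured by
\[
R(t)=\Big\|\sum_i(d_i-x_i(t))-r^m\Big\|+\max_{i,k}\|v_i(t)-v_k(t)\|.
\]

\begin{thm}\label{T1}
Consider either version of algorithm \eqref{Alg}, with any $m\ge2$ and $\gamma>0$. Suppose that Assumptions \ref{A1}--\ref{A4} and condition \eqref{C} hold. Then every trajectory has the following properties.
\begin{enumerate}
\item[(i)] $x(t)\to x^\star$ and $R(t)=o(t^{-1/2})$.
\item[(ii)] If a multiplier exists, then $\|x(t)-x^\star\|=o(t^{-1/2})$ and $R(t)=o(t^{-1})$. If \eqref{P} is also feasible, the whole state $X(t)$ converges.
\item[(iii)] If \eqref{P} is feasible and all $f_i^j$ with $j\ge1$ are piecewise linear-quadratic, then $X(t)$ converges exponentially.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{i)} \emph{A Lyapunov function.} The Lagrangian may be infinite along the trajectory, so we replace it by
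\[
\ell=F^0(x)+\phi_1-\phi_2+\ip u{Ax-r}.
\]
Lemma \ref{Lfilter}, \eqref{PD} and \eqref{E1} give
\begin{equation}\label{ldot}
\dot\ell=\ip{v_\perp-\dot x}{\dot x}-D_1+\gamma D_2+\ip{\dot u}{\dot u-r-\bar\Delta}\ge K-CK_0-C\varepsilon .
\end{equation}
Strong convexity, the Fenchel--Young inequality and $G^*(\tilde u)\le\phi_2$ give
\begin{align*}
F^0(x^\star)&\ge F^0(x)+\ip{\nabla F^0(x)}{x^\star-x}+\tfrac c2\|x-x^\star\|^2,\\
F^m(x^\star)&\ge\phi_1-D_1+\ip g{x^\star-x},\\
G(Ax^\star-r)&\ge\ip u{Ax^\star-r}-\phi_2-C\varepsilon .
\end{align*}
Add these inequalities and use $\nabla F^0(x)+g+A^Tu=v_\perp-\dot x$. This yields
\begin{equation}\label{llow}
J^\star-\ell\ge\tfrac c4\|x-x^\star\|^2-CK_0-C\varepsilon .
\end{equation}
Let $V=J^\star-\ell+\Lambda E$. For a large constant $\Lambda$, relations \eqref{E1}, \eqref{E2}, \eqref{ldot} and \eqref{llow} imply
\[
V\ge\tfrac c4\|x-x^\star\|^2+K-C\varepsilon,\qquad\dot V\le-K+C\varepsilon .
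\]
By \eqref{E3}, $V$ is bounded above. Hence $\int_t^{t+1}(\|x-x^\star\|^2+\|\dot x\|^2)$ is bounded in $t$, and so $x$ is bounded. Now \eqref{Alg} and \eqref{E3} give $\|\dot X\|\le C(1+t)$, whence $\varepsilon\le Ce^{-\mu t/2}$. For a large constant $C_0$, the function $W=V+C_0e^{-\mu t/2}$ therefore satisfies
\begin{equation}\label{W}
W\ge\tfrac c4\|x-x^\star\|^2+K+e^{-\mu t/2},\qquad\dot W\le-K .
\end{equation}
Similarly, $\hat E=E+C_0e^{-\mu t/2}$ is nonincreasing and at least $\kappa K$. Thus
\[
\kappa tK(2t)\le\int_t^{2t}\hat E\le C\int_t^\infty K+Ce^{-\mu t/2}\le CW(t).
\]
Since $R^2\le CK+Ce^{-2\mu t}$, it follows that
\begin{equation}\label{Rrate}
R(2t)^2\le CW(t)/t .
\end{equation}

\textbf{ii)} \emph{Comparison with a dual point.} Let $\Phi(\hat u)>-\infty$. The constants below do not depend on $\hat u$. Insert $(\tilde x,b)$ in the infimum defining $\Phi(\hat u)$. Use $F^m(\tilde x)\le\phi_1$, $G(b)=D_2-\phi_2+\ip bu$ and the boundedness of $x$ to get
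\[
\Phi(\hat u)\le\ell+D_2+\ip{\hat u-u}{\dot u-r}+C(1+\|\hat u\|)e^{-\mu t/2}.
\]
Fix $s\ge0$ and put $U(t)=u(t)-(t-s)r-\hat u$ for $t\ge s$. Then
\[
\ip{\hat u-u}{\dot u-r}=-\tfrac d{dt}\tfrac12\|U\|^2-(t-s)\sigma,\qquad\sigma\ge-Ce^{-\mu t/2}.
\]
Substitute these relations into the definition of $W$ and integrate. Since $E\le CK$ and $\int_s^\infty K\le W(s)$, we obtain
\begin{equation}\label{key}
\begin{split}
\int_s^tW+\tfrac12\|U(t)\|^2\le{}&(t-s)\big(J^\star-\Phi(\hat u)\big)+\tfrac12\|u(s)-\hat u\|^2\\
&+CW(s)+C(1+\|\hat u\|)e^{-\mu s/2}.
\end{split}
\end{equation}

\textbf{iii)} \emph{Proof of (i).} Take $s=0$ in \eqref{key} and divide by $t$. As $W$ is nonincreasing, $\lim W\le J^\star-\Phi(\hat u)$. Lemma \ref{Ldual} gives $W\to0$. Now apply \eqref{W} and \eqref{Rrate}.

\textbf{iv)} \emph{Proof of (ii).} Take a multiplier for $\hat u$. Then \eqref{key} shows that $W$ is integrable. Being nonincreasing, it is $o(1/t)$, and \eqref{W} and \eqref{Rrate} give both rates.

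If $r=0$, then \eqref{key} also shows that $u$ is bounded. Let $u(t_k)\to\hat u$ with $t_k\to\infty$. Since $K\to0$ and subdifferentials have closed graphs, \eqref{PD} shows that $\hat u$ is a multiplier. Applying \eqref{key} with this $\hat u$ and $s=t_k$ gives $u(t)\to\hat u$. Hence $z$ and $v$ converge. So does $w=-\dot v-Y^{-1}(x-d)-\alpha Lv$.

\textbf{v)} \emph{Proof of (iii).} For $y=(y_1,\dots,y_4)$, let
\[
\mathcal S(y)=\big\{u':\ y_1-\nabla F^0(x^\star)-A^Tu'\in\partial F^m(x^\star+y_2),\ \ u'+y_3\in\partial G(Ax^\star+y_4)\big\}.
\]
Its graph is a finite union of polyhedra, and $\mathcal S(0)$ is the set of multipliers. By \eqref{PD}, $u(t)\in\mathcal S(y(t))$ for
\[
y(t)=\big(\nabla F^0(x^\star)-\nabla F^0(x)+v_\perp-\dot x,\ \ x+\dot x-x^\star,\ \ \dot u/\gamma,\ \ b-Ax^\star\big),
\]
and $\|y(t)\|^2\le CW(t)\to0$ by \eqref{W}. By (P2), for all large $s$ there is a multiplier $\hat u$ with $\|u(s)-\hat u\|^2\le CW(s)$. These multipliers are bounded, because $u$ is bounded by (ii). Thus \eqref{key} and \eqref{W} give $\int_s^\infty W\le CW(s)$ for large $s$. It follows that $\int_s^\infty W$ decays exponentially, and so does $W(s+1)\le\int_s^\infty W$. Finally, $\|\dot X\|^2\le CK\le CW$.
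\end{proof}

\begin{rem}\label{Rcomp}
Besides $c>m-1$ and $\gamma<1/(m-1)$, Theorems 1 and 2 of \cite{Wei} require $\alpha\lambda_2(\mathbf L)>(\eta+1)^2/\eta$, where $\eta>0$ and $\eta+1>1/(b_2h_{\min})$ for a certain $b_2\in(0,c)$. This forces
\[
\alpha>\frac1{\lambda_2(\mathbf L)}\max\Big\{4,\ 1+\frac1{c\,h_{\min}}\Big\}.
\]
By \eqref{rho}, even the explicit bound \eqref{explicit} is smaller by a factor of at least $1/h_{\max}$, which is $n$ on weight-balanced graphs. Hence Theorem \ref{T1} contains both theorems. Its proof does not use them.
\end{rem}

\subsection{Necessity of the Network Condition}

In this subsection and the next, $Y=H$. We first need a fact about nonsymmetric Laplacians.

\begin{lem}\label{Lcomplex}
Let $N$ be a nonsymmetric real $n\times n$ matrix with negative off-diagonal entries and zero row and column sums. Then $N\Theta$ has a nonreal eigenvalue for some diagonal $\Theta$ with positive integer diagonal entries.
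\end{lem}

\begin{proof}
Every proper principal submatrix of $N$ is a nonsingular M-matrix. Delete the last row and column of $N$ to obtain $N_0$. The zero sums determine $N$ from $N_0$, so $N_0$ is nonsymmetric. Hence $(N_0^{-1})_{ik}\ne(N_0^{-1})_{ki}$ for some $i,k<n$.

Let $\hat N$ be the Schur complement of $N$ on the indices $\{i,k,n\}$. It has nonpositive off-diagonal entries and zero row and column sums. Its $\{i,k\}$ block is the inverse of the corresponding block of $N_0^{-1}$, so it is nonsymmetric. Therefore
\[
\hat N=\begin{pmatrix}s_2+s_3&-s_3-\beta&-s_2+\beta\\-s_3+\beta&s_1+s_3&-s_1-\beta\\-s_2-\beta&-s_1+\beta&s_1+s_2\end{pmatrix},\qquad s_1,s_2,s_3\ge|\beta|>0 .
\]
Let $\hat\Theta=\diag(s_1,s_2,s_3)$ and $\Sigma=s_1s_2+s_2s_3+s_3s_1$. Each principal $2\times2$ minor of $\hat N$ equals $\Sigma+\beta^2$. So the nonzero eigenvalues of $\hat N\hat\Theta$ have sum $2\Sigma$ and product $\Sigma(\Sigma+\beta^2)$. They are $\Sigma\pm\ii\beta\sqrt\Sigma$.

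Extend $\hat\Theta$ to $\Theta$, and let the new diagonal entries tend to infinity. Then $\det(N-\lambda\Theta^{-1})$ converges to a nonzero multiple of $\det(\hat N-\lambda\hat\Theta^{-1})$, so it eventually has a nonreal root. Finally, perturb $\Theta$ to rational entries and clear denominators.
\end{proof}

We say that the algorithm \emph{fails} for $(\alpha,c,\gamma,m)$ if $x(t)$ does not converge for some initial state and some feasible problem satisfying Assumptions \ref{A1} and \ref{A2}.

\begin{thm}\label{T2}
Consider algorithm \eqref{Alg} with $Y=H$ under Assumption \ref{A3}.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_0$, it fails for all $c$, $\gamma$ and $m$.
\item[(ii)] If $L$ is normal and $(\alpha,c)$ violates \eqref{C}, it fails for $m=2$ and some $\gamma$.
\item[(iii)] If the graph is not detail-balanced, then for every $\alpha$ it fails for some $c>0$, $m$ and $\gamma<1/(m-1)$.
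\end{enumerate}
\end{thm}

\begin{proof}
Take $q=1$, $d=0$ and $f_i^0(x_i)=c_1x_i^2/2$ with $c_1\ge c$. Let $f_i^j=\iota_{\{0\}}$ for $1\le j\le k_i$, where $0\le k_i<m$, and let all other terms vanish. Then \eqref{Alg} is linear. Put $\Theta=\diag(k_i)$ and $\Psi(s)=(s+c_1)I+\gamma\Theta/s$. Suppose that
\begin{equation}\label{char}
(I+Z(s)\Psi(s))\xi=0,\qquad\xi\ne0,\quad s\ne0,\quad\re s\ge0 .
\end{equation}
Set $x=e^{st}\xi$, $v=\Psi(s)x$ and $w=\alpha Lv/s$. Set $z_i^j=-x_i/s$ for $j\le k_i$, and $z_i^j=0$ otherwise. This is a complex solution with $h^Tw=0$. For its real or imaginary part, $x(t)$ does not converge. So it suffices to arrange \eqref{char}.

(i) Take $\Theta=0$. As $c_1\to\infty$, $\det(I/(s+c_1)+Z(s))\to\det Z(s)$ locally uniformly on $\re s>0$. The limit has an isolated zero there by Lemma \ref{Lnet}(i). Hurwitz's theorem gives \eqref{char} for large $c_1$.

(ii) By (i), we may assume $\alpha\ge\alpha_0$. Normality gives $L^T\one=0$, so $H=I/n$ and $Z(s)$ is unitarily diagonalizable. We claim that
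\[
c_1+\ii\beta:=-n/\zeta_k(\ii\omega)\quad\text{satisfies}\quad c_1\ge c
\]
for some $k$ and some $\omega>0$. Write $\alpha\nu_k=P+\ii Q$ and $\omega_0=-Q/P$.

If $\alpha>\alpha_0$, the supremum of $c_1$ is $\delta(\alpha)\ge c>0$. It is attained, because $1/\zeta_k(\ii\omega)\to0$ as $\omega\to0$ and as $\omega\to\infty$. If $\alpha=\alpha_0$, choose a maximizing $k$ in the definition of $\alpha_0$ with $Q<0$. Then $\zeta_k(\ii\omega_0)=0$ and $\re\zeta_k(\ii\omega)=P(\omega-\omega_0)/\omega$, so $c_1\to\infty$ as $\omega\uparrow\omega_0$. This proves the claim.

Since $c_1>0$, identity \eqref{zeta} gives $0<\omega<\omega_0$. The convex function $\omega\im\zeta_k(\ii\omega)=\omega^2+Q\omega-P$ is negative at $0$. It is nonpositive at $\omega_0$, because $\alpha\ge\alpha_0$. Hence $\beta<0$. With $\Theta=I$ and $\gamma=\omega(\omega-\beta)>0$, we get $\Psi(\ii\omega)=-(n/\zeta_k(\ii\omega))I$, and \eqref{char} holds at $s=\ii\omega$.

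(iii) The matrix $(I+\alpha M)^{-1}$ is positive, doubly stochastic and nonsymmetric. Apply Lemma \ref{Lcomplex} to $N=I-(I+\alpha M)^{-1}$ to choose $\Theta$, and let $m=1+\max_ik_i$. Put $c=c_1=\gamma$ and $s=\sqrt\gamma\,\theta$. As $\gamma\to0$,
\[
\det(I+Z(s)\Psi(s))\to\det(I+\alpha M)\det(I+N\Theta/\theta^2)
\]
locally uniformly on $\re\theta>0$. The limit has an isolated zero there, because $N\Theta$ has a nonreal eigenvalue. Hurwitz's theorem gives \eqref{char} for all small $\gamma$.
\end{proof}

\begin{rem}
Theorems \ref{T1} and \ref{T2}, with Lemma \ref{Lnet}, give three exact statements. On every digraph, $\alpha_0$ is the infimum of the gains that solve all sufficiently strongly convex problems. For normal $L$, for example a directed ring with equal weights, convergence for all $m$, $\gamma$ and all costs of modulus $c$ is equivalent to \eqref{C}. For any fixed gain, convergence for all $c$, $\gamma$ and $m$ is equivalent to detail balance.

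Strong convexity cannot be replaced by convexity. With zero costs and $d=0$ on a weight-balanced graph, there is a trajectory with $x_i(t)=\cos(\sqrt n\,t)$.
\end{rem}

\subsection{Sharpness of the Rates}

\begin{thm}\label{T3}
Consider algorithm \eqref{Alg} with $Y=H$. Fix any strongly connected digraph, any parameters satisfying \eqref{C}, and $\epsilon>0$. There are a feasible problem with $q=2$ that has a multiplier, and a trajectory, for which neither $\|x(t)-x^\star\|=O(t^{-1/2-\epsilon})$ nor $R(t)=O(t^{-1-\epsilon})$ holds.
\end{thm}

\begin{proof}
Choose an even $k\ge2$ with $1/(2k-2)<\epsilon$. Let $d=0$, $f_i^0=\frac c2\|\cdot\|^2$, $f_i^j=0$ for $1\le j<m$, and $f_i^m=\psi_i^*$, where
\[
\psi_1(\xi)=\tfrac12\max\{\xi_1^k-\xi_2,0\}^2,\qquad\psi_i(\xi)=\tfrac12\xi_2^2\quad(i\ge2).
\]
Then $x^\star=0$, and $0$ is a multiplier. On the invariant subspace $z=0$, $h^Tw=0$, the equation for $x$ reads
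\begin{equation}\label{ex}
\dot x_i=\nabla\psi_i(g_i)-x_i,\qquad g_i+\nabla\psi_i(g_i)=(1-c)x_i+v_i .
\end{equation}
For the moment, replace $\psi_1$ by the polynomial $\frac12(\xi_1^k-\xi_2)^2$. By the implicit function theorem, this gives a smooth vector field near $0$. We denote the two coordinates of $\R^2$ by superscripts.

The linearization at $0$ decouples. In the second coordinates, it is \eqref{Alg} for the scalar costs $f_i^0=cx_i^2/2$ and $f_i^m=x_i^2/2$. That system has the origin as its only equilibrium, so it is Hurwitz by Theorem \ref{T1}(ii). In the first coordinates, $\dot x^{(1)}=-x^{(1)}$, and Lemma \ref{Lnet}(i) shows that all eigenvalues are stable except for a simple zero. The centre coordinate is $\theta=\bar v^{(1)}-\sum_ix_i^{(1)}$. It obeys
\begin{equation}\label{theta}
\dot\theta=-k\,(g_1^{(1)})^{k-1}\big((g_1^{(1)})^k-g_1^{(2)}\big).
\end{equation}

Let $\beta=\frac{n-1}{n(1+c)}$, $x_1^\circ=-\beta$ and $x_i^\circ=\beta/(n-1)$ for $i\ge2$. Define the curve $\Xi(\theta)$ by
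\[
x_i=(0,\theta^kx_i^\circ),\qquad v_i=(\theta,\theta^k/n),\qquad w_i=-x_i/h_i .
\]
On this curve, $\dot v=\dot w=0$ and $\dot x_i=0$ for $i\ge2$. The vector $g_1=(\theta,(1-\beta)\theta^k)$ solves the implicit equation in \eqref{ex} up to $O(|\theta|^{2k-1})$, so $\dot x_1=O(|\theta|^{2k-1})$. By (P3), there is a locally invariant curve $\Xi(\theta)+O(|\theta|^{2k-1})$. On it,
\[
(g_1^{(1)})^k-g_1^{(2)}=\beta\theta^k(1+o(1))>0
\]
for small $\theta>0$. Hence the smooth field agrees there with the original one.

Equation \eqref{theta} becomes $\dot\theta=-k\beta\theta^{2k-1}(1+o(1))$. A trajectory starting on the curve at a small $\theta>0$ therefore satisfies
\[
\theta(t)\asymp t^{-1/(2k-2)},\qquad\|x(t)\|\asymp\theta(t)^k\asymp t^{-1/2-1/(2k-2)}.
\]
Finally, $\int_t^\infty R\ge|\bar v^{(1)}(t)|\asymp t^{-1/(2k-2)}$, which excludes $R=O(t^{-1-\epsilon})$.
\end{proof}

\section{Examples}

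The following examples are worked out analytically.

\emph{The fused LASSO network of \cite{Wei}.} Here $c=4$ and
\[
L=\begin{pmatrix}1&0&0&-1\\-1&2&-1&0\\0&-1&1&0\\0&0&-1&1\end{pmatrix},\qquad h=\tfrac15(1,1,2,1)^T .
\]
The eigenvalues of $5\mathbf L$ are $0$, $1$ and $(5\pm\sqrt5)/2$. So $\lambda_2(\mathbf L)=1/5$ and $\rho\ge1/2$. By Remark \ref{Rcomp}, the theorems of \cite{Wei} need $\alpha>20$, whereas the simulation reported there uses $\alpha=5$. Condition \eqref{explicit} holds for every $\alpha\ge21/8$, so Theorem \ref{T1} covers that gain, for every $\gamma$. If the discs used as local constraints are replaced by polygons and the problem stays feasible, convergence is exponential.

\emph{A feasible problem without a multiplier.} Let $q=1$ and $d=0$. Let $f_i^m(x_i)=-\sqrt{x_i}$ with domain $[0,\infty)$, and let the other terms be finite-valued. The only feasible point is $0$, where $\partial f_i^m$ is empty. No trajectory of \eqref{Alg} can converge in all its components, since the limit would give a multiplier. Nevertheless, $x(t)\to0$ under \eqref{C}.

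\emph{Demand beyond capacity.} Let $f_i^m=\iota_{\Omega_i}$ with $\Omega_i$ nonempty, compact and convex, and let the other terms be finite-valued. Then $r^j=0$ for $j<m$. Under \eqref{C}, and for any demand, $x(t)$ converges to the cheapest allocation whose total is the projection of $\sum_id_i$ onto $\sum_i\Omega_i$.

\section{Conclusion}

The multi-proximal algorithms of \cite{Wei} converge whenever the network subsystem is stable and the strong convexity modulus exceeds its shortage of passivity. This holds for any number of nonsmooth terms and any splitting parameter, with or without a multiplier, and the rates obtained with a multiplier are sharp. Except on detail-balanced graphs, checking the condition still requires information about the network. We have not determined the exact modulus threshold for general non-normal Laplacians, and the necessity results are proved only for the algorithm with known left eigenvector.

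\end{document}
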